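\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\Star}{\mathrm{Star}}
\newcommand{\spn}{\mathrm{span}}

\title{Linear Repair with a Fixed Number of Substripes:\\ The Optimal Bandwidth Is $k+\Theta(1+k/r^2)$, and Piggybacking Attains It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a linear MDS array code with $k$ data nodes, $r$ parity nodes and $t$ substripes, where $2\le t\le r$, in which every node is repaired linearly from a helper set of its own choosing. We show that for every fixed $t$, the optimal repair bandwidth over all such codes and all finite fields is $k+\Theta(1+k/r^2)$, and that explicit piggybacking codes attain this order. In particular, \emph{perfect bandwidth} $k+t-1$, where the cut-set bound is met with one symbol per helper, is achievable whenever $r\ge 24t^{5/2}\sqrt{k}$ and requires $r\ge\sqrt{k/2}$. So for every $t$ it is achievable at rates tending to one. For fixed $t$ and fixed rate, our fields have polynomial size.

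The gain comes from designing the base code together with the piggybacks. We prove that a Reed--Solomon base code forces bandwidth at least $k+t-2+k/r$, and that the least $r$ for which it allows perfect bandwidth lies between $k$ and $k+2t-2$. We also prove the conjecture of Hulett and Wootters that linebacking is strictly weaker than piggybacking.
\end{abstract}

\section{Introduction}
A storage system protected by an $(n,k)$ MDS code survives the loss of any $r=n-k$ nodes. Usually only one node is lost, and one wants to rebuild it from as little data as possible. Splitting each node into $t$ \emph{substripes} lets the helpers send fractions of their contents, but a large $t$ is costly to implement. The \emph{piggybacking} framework of Rashmi, Shah and Ramchandran~\cite{RSR} is a standard way to save bandwidth with a small $t$. It stores $t$ codewords of a scalar MDS \emph{base code} side by side, and adds functions of the earlier ones to the later ones.

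Hulett and Wootters~\cite{HW} asked what this framework can achieve. No MDS code can be repaired with fewer than $d=k+t-1$ symbols, and they call this value \emph{perfect bandwidth}. They proved that piggybacking codes with $k\ge3$ cannot attain it if \emph{any} $d$ nodes must be able to act as helpers. Piggybacking designs, however, only ask for \emph{some} helper set for each node. In that regime, for $k\ge3$, they found one perfect code, with $(n,k,t)=(6,3,2)$. They asked when such codes exist, and how close to perfect one can get otherwise. They noted that the existence question was open for general MDS array codes too.

For every fixed $t$, we answer these questions up to constant factors, both for piggybacking codes and for general linear MDS array codes. The answers for the two classes are the same.

\subsection{Our Contributions}
All of our results concern linear codes and linear repair in the ``some $d$'' regime. Bandwidth is measured at the worst node, whether systematic or parity.
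\begin{enumerate}
\item \textbf{The optimal bandwidth.} Over suitable fields, we construct piggybacking codes with bandwidth at most $k+(t-1)\lceil 576t^5k/r^2\rceil$. Over every field, every MDS array code needs at least $k+t-2+n/(2r^2)$. For fixed $t$ the optimum is therefore $k+\Theta(1+k/r^2)$.
\item \textbf{Perfect bandwidth at high rate, for every $t$.} It follows that for fixed $t$, the least number of parities that allows perfect bandwidth is $\Theta(\sqrt k)$. The rate can tend to one even when $t$ grows, provided that $t=o(k^{1/5})$.
\item \textbf{The cost of common design choices.} A Reed--Solomon base code forces an excess over $k$ of at least $k/r$. A piggybacking code that always takes the surviving systematic nodes as helpers can be perfect only at rate at most $1/2$. Finally, there are parameters for which piggybacking attains perfect bandwidth but \emph{linebacking}, which modifies only the last substripe, does not. This separation was conjectured in~\cite{HW}.
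\end{enumerate}
Our upper and lower bounds differ by a factor polynomial in $t$, and the constants are large. We do not claim an improvement at short lengths such as $(14,10)$.

\subsection{Organization}
Section~\ref{sec:setup} gives definitions. Section~\ref{sec:related} reviews earlier work and states our theorems. Section~\ref{sec:char} collects facts about repair schemes. The constructions are in Section~\ref{sec:ach}, the lower bounds are in Section~\ref{sec:non}, and Section~\ref{sec:concl} lists open questions.

\section{Setup and Preliminaries}\label{sec:setup}
\subsection{Notation}
We write $[a,b]$ for an interval of integers, and $K[z]_{<m}$ for the polynomials of degree less than $m$ over a field $K$. The functional $\ev_\alpha$ evaluates a polynomial at $\alpha$. Column $s$ of a matrix $W$ is $w_{\bullet,s}$. Nodes are indexed by $[0,n-1]$ and substripes by $[0,t-1]$. Throughout,
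\[ r=n-k,\qquad d=k+t-1,\qquad k\ge2,\qquad 2\le t\le r. \]
The constants in $O_t(\cdot)$ depend only on $t$.

\subsection{Array Codes and Exact Repair}
An \emph{$(n,k)$ MDS array code with $t$ substripes} is an $\F_q$-linear subspace $\cC\subset\F_q^{n\times t}$ of dimension $kt$ in which any $k$ rows determine the codeword. Node $j$ stores row $j$. The dual $\cC^\perp$ is taken under the entrywise inner product, and has dimension $rt$. Any $k$ rows of a codeword can take arbitrary values, so a nonzero element of $\cC^\perp$ has at least $k+1$ nonzero rows.

In a \emph{linear repair scheme} for node $i$, other nodes send $\F_q$-linear combinations of their own symbols, and row $i$ is a linear function of what is sent. The \emph{bandwidth} is the total number of symbols sent, and the \emph{helpers} are the nodes that send something. A code has bandwidth $b$ if every node has a linear repair scheme of bandwidth at most $b$. It has \emph{perfect bandwidth} if this holds with $b=d$.

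\subsection{Piggybacking}
We use the definition of~\cite{HW}, in which the base code is scalar and the piggybacks are linear.
\begin{definition}
Let $F\in\F_q^{k\times n}$ generate a scalar MDS code $\cC_0$, and let $P^{(s',s)}\in\F_q^{k\times n}$ for $0\le s'<s\le t-1$. The \emph{piggybacking code} with base code $\cC_0$ encodes $\bm a_0,\dots,\bm a_{t-1}\in\F_q^k$ as the matrix with columns
\[ c_{\bullet,s}=\Bigl(\bm a_sF+\sum_{s'<s}\bm a_{s'}P^{(s',s)}\Bigr)^T. \]
It is a \emph{linebacking code} if $P^{(s',s)}=0$ whenever $s\ne t-1$.
\end{definition}
A piggybacking code is MDS, since any $k$ nodes can decode the substripes in order. By a \emph{Reed--Solomon code} we mean a generalized one, with distinct evaluation points in $\F_q$ and arbitrary nonzero multipliers.

\section{Related Work and Our Results}\label{sec:related}
Codes with perfect bandwidth are minimum storage regenerating codes~\cite{DGWWR} in which each helper sends one symbol. The published constructions that we know have rate at most about $1/2$. They include those based on interference alignment~\cite{SRKR,SR}, the product-matrix codes for $t\ge k-1$~\cite{RSK}, and the quasi-cyclic codes with $n=2k$, $t=2$ and fixed helpers~\cite{GPV}. Zhao, Fu and Fu~\cite{ZFF} showed that restricting the helper sets lowers the sub-packetization that scalar codes need in order to meet the cut-set bound. Their examples still use many more than $d-k+1$ substripes.

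At high rate and low substriping, earlier constructions accept some extra bandwidth. With two substripes, the first design of~\cite{RSR} repairs systematic nodes with about $k+k/r$ symbols. Later piggybacking designs, such as~\cite{SG,WZ}, improve the savings with more substripes. They work with an arbitrary MDS base code, and so they are subject to Theorem~\ref{thm:rs} below. Outside the framework, the codes of~\cite{GR,RTGE,LLTHBZ} approach the cut-set bound as the number of substripes grows.

\paragraph{Known lower bounds.}
In the ``any $d$'' regime, perfect bandwidth is impossible for linear codes when $t\le k-3$~\cite{SRKR}, and for piggybacking codes when $k\ge3$~\cite{HW}. Meeting the cut-set bound with all $n-1$ helpers takes $\exp(\Omega(k/r))$ substripes~\cite{AG}. In the ``some $d$'' regime, \cite{HW} rules out perfect linebacking codes with $k\ge3$ when $t>(r+1)/2$. It also rules them out when $kt(t-1)>r(r-1)$, if all surviving systematic nodes help.

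The general tradeoff between bandwidth, substriping and field size is Open Problem~9 of the survey~\cite{survey}. Zhang, Li and Hu~\cite{ZLH25} solved the case $r=t=2$. The recent bounds of~\cite{LW,Wu,ZLH26} apply to general parameters, but they treat one failed node at a time and weaken as the field grows. Our lower bounds come from the interaction between the repairs of different nodes, and do not depend on the field.

\subsection{Our Results}
The first two theorems are our main result.
\begin{theorem}\label{thm:main}
For all $k\ge2$ and $2\le t\le r$, there is an explicit $(n,k)$ piggybacking code with $t$ substripes and bandwidth
\[ k+(t-1)\left\lceil\frac{576\,t^5k}{r^2}\right\rceil, \]
over some field of size $n^{O_t(1+\min\{r,\,k/r\})}$. If $r\le 3k/2$, it is a linebacking code. If $r\ge24t^{5/2}\sqrt k$, it has perfect bandwidth.
\end{theorem}
\begin{theorem}\label{thm:lower}
If an $(n,k)$ MDS array code with $t$ substripes has linear repair with bandwidth $b$, then
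\[ b\ge k+t-2+\frac{n}{2r^2}. \]
In particular, perfect bandwidth requires $n\le2r^2$.
\end{theorem}
For fixed $t$, the field in Theorem~\ref{thm:main} has polynomial size if either the rate or $r$ is fixed. The remaining theorems concern restricted classes of piggybacking codes, again with linear repair.
\begin{theorem}\label{thm:rs}
A piggybacking code with a Reed--Solomon base code and bandwidth $b$ has $b\ge k+t-2+k/r$. In particular, perfect bandwidth requires $r\ge k$. Conversely, if $r\ge k+2t-2$, then every $(n,k)$ Reed--Solomon code is the base code of a perfect bandwidth piggybacking code with $t$ substripes.
\end{theorem}
\begin{theorem}\label{thm:syst}
Suppose that each of the $k$ systematic nodes of a piggybacking code can be repaired with bandwidth $d$ from a helper set containing the other $k-1$. Then $r\ge k$.
\end{theorem}
\begin{theorem}\label{thm:line}
A perfect bandwidth linebacking code with $k\ge3$ satisfies $d(d-1)\le(n-1)(k+2)$. Consequently, if $k\ge3$, $t\ge k+6$ and $n=2d$, then perfect bandwidth is attained by a piggybacking code over every field of size at least $n$, and by no linebacking code over any field.
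\end{theorem}
Theorems~\ref{thm:main} and~\ref{thm:lower} address the first open question of~\cite{HW}. Theorem~\ref{thm:line} settles the second. Theorems~\ref{thm:main} and~\ref{thm:syst} together settle the third for piggybacking codes. See Table~\ref{tab} for a summary.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
& Least $r$ for perfect bandwidth & Optimal $b-k$\\
\hline
General MDS array codes & $\Theta(\sqrt k)$ & $\Theta(1+k/r^2)$\\
Piggybacking & $\Theta(\sqrt k)$ & $\Theta(1+k/r^2)$\\
Piggybacking over Reed--Solomon codes & between $k$ and $k+2t-2$ & $\Omega(1+k/r)$\\
\hline
\end{tabular}
\caption{Linear repair in the ``some $d$'' regime, for fixed $t$ and the best choice of field.}\label{tab}
\end{table}

\section{Characterization of Repair Schemes}\label{sec:char}
For a subspace $R\subset\F_q^{n\times t}$, let $R|_j\subset\F_q^t$ be the space formed by the $j$th rows of its elements. A \emph{repair space} for node $i$ is a $t$-dimensional subspace $R\subset\cC^\perp$ with $\dim R|_i=t$. Its bandwidth is $\sum_{j\ne i}\dim R|_j$, and its helpers are the nodes $j\ne i$ with $R|_j\ne0$. We use the following facts from~\cite{HW}. The first extends a characterization of Guruswami and Wootters~\cite{GW}.

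\begin{lemma}[{\cite[Theorem 1 and Lemma 2]{HW}}]\label{lem:hw}
Node $i$ of an MDS array code has a linear repair scheme of bandwidth at most $b$ with helpers in $S$ if and only if it has a repair space with these properties. For a piggybacking code, $W\in\cC^\perp$ if and only if
\begin{equation}\label{eq:dual}
Fw_{\bullet,s}+\sum_{s'>s}P^{(s,s')}w_{\bullet,s'}=0\qquad\text{for all } s\in[0,t-1].
\end{equation}
\end{lemma}

Call a helper $j$ \emph{heavy} if $\dim R|_j\ge2$.
\begin{lemma}\label{lem:heavy}
Let $R$ be a repair space of bandwidth at most $d+\delta$, where $\delta$ is an integer. Then $\delta\ge0$. If $\delta<k-1$, there are at most $\delta$ heavy helpers. If $\delta=0$, there are exactly $d$ helpers and none is heavy.
\end{lemma}
\begin{proof}
There are at least $k$ helpers. Let $T$ consist of the $k-1$ helpers with the largest values of $\dim R|_j$. An element of $R$ that vanishes on the other helpers has at most $k$ nonzero rows, so it is zero. Hence the other helpers contribute at least $t$ to the bandwidth, and
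\[ k-1\le\sum_{j\in T}\dim R|_j\le k-1+\delta. \]
All three claims follow.
\end{proof}

\subsection{Perfect Bandwidth Repair Schemes}
The next lemma is a coordinate-free version of the standard form of~\cite[Lemma 8]{HW}. It is needed only for Theorems~\ref{thm:syst} and~\ref{thm:line}. Let $\bm f_j$ and $\bm p^{(s)}_j$ be the $j$th columns of $F$ and $P^{(s,t-1)}$.
\begin{lemma}\label{lem:perfect}
In a piggybacking code, let $R$ be a repair space for node $i$ with bandwidth $d$ and helper set $S$. Let $D$ be the $t$-dimensional space of words of $\cC_0^\perp$ supported on $S\cup\{i\}$. There are scalars $\lambda_{j,s}$ and linear functionals $\phi_0,\dots,\phi_{t-2}$ on $D$ with the following properties. Together with $\bm x\mapsto x_i$, the $\phi_s$ form a basis of the dual space of $D$. Moreover,
\begin{equation}\label{eq:perfect}
\sum_{j\in S}x_j\bigl(\bm p^{(s)}_j+\lambda_{j,s}\bm f_j\bigr)+x_i\bm p_i^{(s)}+\phi_s(\bm x)\bm f_i=0\qquad\text{for all }\bm x\in D
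\end{equation}
holds for $s=t-2$, and it holds for every $s\le t-2$ if the code is a linebacking code.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:heavy}, $|S|=d$ and each $R|_j$ with $j\in S$ is spanned by one vector. Suppose that this vector has last entry zero for some $j$. Choose $T\subset S$ of size $k-1$ containing $j$. As in the previous proof, $R$ maps isomorphically onto $\bigoplus_{u\in S\setminus T}R|_u$. So $R$ has a basis of matrices supported on the sets $T\cup\{i,u\}$, for $u\in S\setminus T$. Their last columns lie in $\cC_0^\perp$ and vanish at $j$, so they have weight at most $k$ and are zero. This contradicts $\dim R|_i=t$.

Hence each $R|_j$ with $j\in S$ is spanned by a vector $(\lambda_{j,0},\dots,\lambda_{j,t-2},1)$. An element of $R$ with zero last column is then supported on row $i$, so it is zero. Taking the last column is therefore an isomorphism from $R$ to $D$. Write row $i$ of the matrix with last column $\bm x$ as $(\phi_0(\bm x),\dots,\phi_{t-2}(\bm x),x_i)$. These functionals are independent because $\dim R|_i=t$, and in the stated cases \eqref{eq:dual} becomes \eqref{eq:perfect}.
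\end{proof}

\section{Achievability}\label{sec:ach}
\subsection{Low Rate}
We begin with the positive half of Theorem~\ref{thm:rs}. The construction is a nilpotent analogue of the two-coset Reed--Solomon code of~\cite{GW}.
\begin{lemma}\label{lem:low}
If $n\ge2d$, that is, if $r\ge k+2t-2$, then every $(n,k)$ Reed--Solomon code is the base code of a perfect bandwidth piggybacking code with $t$ substripes.
\end{lemma}
\begin{proof}
Rescaling a node changes nothing, so assume that the multipliers are $1$. Let $\alpha_j$ be the evaluation points, and let $A=\F_q[\epsilon]/(\epsilon^t)$. Choose $\eta_j\in\{0,1\}$ so that each value occurs at least $d$ times, and put $z_j=\alpha_j+\eta_j\epsilon$. The message is a polynomial $a(z)=\sum_{s<t}a_s(z)\epsilon^s$ with $a_s\in\F_q[z]_{<k}$. Node $j$ stores the $t$ coefficients of $a(z_j)\in A$. The coefficient of $\epsilon^s$ is $a_s(\alpha_j)$ plus a linear function of $a_0,\dots,a_{s-1}$, so this is a piggybacking code.

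To repair node $i$, let $\eta=1-\eta_i$, choose a set $S$ of $d$ nodes with $\eta_j=\eta$, and let $T=S\cup\{i\}$. The differences $z_j-z_u$ for $j\ne u$ are units, so Lagrange interpolation is valid over $A$. With $w_j=\prod_{u\in T\setminus\{j\}}(z_j-z_u)^{-1}$, it gives $\sum_{j\in T}w_jg(z_j)=0$ for every $g\in A[z]$ of degree at most $k+t-2$. Taking $g=(z-\alpha_i-\eta\epsilon)^sa(z)$ yields
\[ (\pm\epsilon)^s\,w_ia(z_i)=-\sum_{j\in S}(\alpha_j-\alpha_i)^s\,w_ja(z_j),\qquad s\in[0,t-1]. \]
Helper $j$ sends the coefficient of $\epsilon^{t-1}$ in $w_ja(z_j)$. Equation $s$ then reveals the coefficient of $\epsilon^{t-1-s}$ in $w_ia(z_i)$. Since $w_i$ is a unit, we recover $a(z_i)$.
\end{proof}

\subsection{High Rate: The Construction}\label{sec:construction}
In this subsection and the next, we assume that $12t^2\le r\le3k/2$ and build a linebacking code.

The idea is to place the nodes on a planar grid, and to attach the $t-1$ piggybacks of a node to $t-1$ lines through its location. The repair of node $i$ sees only the piggybacks on lines through $i$. Two points share at most one line, so this repair sees at most one piggyback of any node $j$ located elsewhere. Such a node would normally send two symbols, one for its piggyback and one for the base code. We perturb the base code so that these two contributions are aligned, and then one symbol suffices. A parity-check column has $r$ entries, which is room enough to align node $j$ with about $r$ collinear nodes. The grid can therefore have about $r^2$ points.

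Several ingredients are borrowed. Aligning interference is the principle behind~\cite{SRKR,SR}. Sets that pairwise share at most one element appear in~\cite[Theorem 22]{HW}, where they serve as an obstruction. We use a polynomial that is constant on blocks of evaluation points, as in~\cite{TB}, and we let several nodes share a repair pattern, as in~\cite{GR}. Preserving the MDS property by perturbing with an element of a field extension is also a standard device; see, for example,~\cite{BPR}.

\paragraph{The grid.}
Set
\[ \mu=\left\lceil\frac{576t^5k}{r^2}\right\rceil,\quad Y=\left\lfloor\frac r{12t^2}\right\rfloor,\quad X=\left\lceil\frac k{\mu Y}\right\rceil,\quad L=2tY,\quad m=t(L-t+1). \]
Then $m\le tL\le r/6$. Also $Y\ge r/(24t^2)$, so $k/\mu\le Y^2/t$ and hence $X-1<Y/t$.

Let $\Gamma=[0,X-1]\times[0,Y-1]\subset\mathbb R^2$. Let $\mathcal L$ be the set of the $L$ lines $y+sx=a$ with $s\in[0,t-1]$ and $a\in[0,2Y-1]$. For each $s$, a point $g\in\Gamma$ lies on exactly one of these lines, which we call $\ell_s(g)$. Define
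\[ \Star(g)=\Gamma\cap\bigl(\ell_1(g)\cup\dots\cup\ell_{t-1}(g)\bigr). \]
This set has at most $(t-1)X$ points. It uses only $t-1$ of the $t$ directions, which is what makes the next lemma true.

\begin{lemma}\label{lem:peel}
For every nonempty $U\subset\Star(g)$, some line of $\mathcal L$ meets $U$ in exactly one point.
\end{lemma}
\begin{proof}
Otherwise, each of the $2t$ functions $\pm(y+sx)$ attains its maximum on $U$ at two or more points. The convex hull of $U$ is then a polygon with at least $2t$ edges, so it has at least $2t$ vertices. But $U$ is covered by $t-1$ lines, and each line contains at most two vertices.
\end{proof}

\paragraph{The nodes.}
Partition the nodes into classes $N_0,N_1,N_2$ whose sizes differ by at most one, with indices taken modulo $3$. Each class gets its own copy of the grid, and borrows nodes from the next class to represent the lines. Since $n\le5k/2$ and $t^2\le k/8$, every class $\nu$ satisfies
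\begin{equation}\label{eq:room}
|N_\nu|+t(t-1)\le\left(\frac{5k}6+\frac23\right)+\left(\frac k8-2\right)\le k.
\end{equation}
We make the following choices for each $\nu$.
\begin{enumerate}
\item Give each $j\in N_\nu$ a location $g_j\in\Gamma$, with at most $\mu$ nodes of $N_\nu$ at any point. This is possible because $\mu XY\ge k$.
\item Inside $N_\nu$, choose disjoint sets $Q_\nu$ of size $m$ and $A_{\nu-1}$ of size $tL$. This is possible because $2tL\le n/3$.
\item Choose a set $Z_\nu$ of $r-m$ nodes that contains $Q_{\nu+1}\cup Q_{\nu+2}$ and avoids $N_\nu\cup A_\nu$. This is possible because $2m\le r-m\le n-|N_\nu|-tL$, where the second inequality is \eqref{eq:room}.
\end{enumerate}
Let $K$ be a finite field with $|K|>n$ and $|K|\equiv1\pmod t$. Split each $A_\nu$ into $L$ blocks of $t$ nodes, one for each line $\ell\in\mathcal L$. Assign distinct nonzero points $\alpha_j\in K$ to all $n$ nodes, so that every block receives a coset of the group of $t$th roots of unity. The points of the block for $\ell$ in $A_\nu$ are then the roots of $z^t-v_{\nu,\ell}$, where the elements $v_{\nu,\ell}$ are distinct and nonzero.

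\paragraph{The repair polynomials.}
For a class $\nu$, a point $g\in\Gamma$ and a node $i\in N_\nu$, define
\[ \Psi_\nu(z)=\prod_{j\in Z_\nu}(z-\alpha_j),\qquad \beta_{\nu,g}(w)=\prod_{\ell\in\mathcal L,\ g\notin\ell}(w-v_{\nu,\ell}),\qquad G_i(z)=\Psi_\nu(z)\,\beta_{\nu,g_i}(z^t). \]
The polynomial $G_i$ has degree $r-m+t(L-t)=r-t$. Its roots are the points of $r-t$ distinct nodes, none of which is in $N_\nu$. Moreover,
\begin{equation}\label{eq:incidence}
\beta_{\nu,g}(v_{\nu,\ell})\ne0\quad\text{if and only if}\quad g\in\ell.
\end{equation}

\begin{lemma}\label{lem:indep}
For every $\nu$ and $g$, the polynomials $\beta_{\nu,g'}$ with $g'\in\Star(g)$ are linearly independent modulo $w^{t^2X}$.
\end{lemma}
\begin{proof}
Take a linear combination with nonzero coefficients $\gamma_{g'}$ on a nonempty set $U\subset\Star(g)$. Dividing it by $\prod_{\ell}(w-v_{\nu,\ell})$ gives the rational function
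\[ \sum_{g'\in U}\frac{\gamma_{g'}}{\prod_{\ell\ni g'}(w-v_{\nu,\ell})}. \]
By Lemma~\ref{lem:peel}, some $v_{\nu,\ell}$ is a pole of exactly one term, so this function is nonzero. Over a common denominator, its numerator has degree less than $t|U|\le t^2X$. No $v_{\nu,\ell}$ is zero, so the original combination vanishes at $w=0$ to order less than $t^2X$.
\end{proof}

\paragraph{The parity checks.}
We regard a parity-check column as a linear functional on polynomials of degree less than $r$. The three subspaces $B_\nu=\Psi_\nu\cdot K[z]_{<m}$ of $K[z]_{<r}$ are independent. Indeed, suppose that $\sum_\nu\Psi_\nu\pi_\nu=0$ with $\deg\pi_\nu<m$. At the $m$ points of $Q_\nu$, the polynomial $\Psi_\nu$ is nonzero and the other two vanish, so $\pi_\nu=0$. Fix a complement of $B_0\oplus B_1\oplus B_2$ in $K[z]_{<r}$.

The map $\beta\otimes y\mapsto\Psi_\nu(z)\beta(z^t)y(z)$ is an isomorphism from $K[w]_{<L-t+1}\otimes K[z]_{<t}$ onto $B_\nu$. Given functionals $u$ and $\sigma$ on the two factors, let $[u,\sigma]_\nu$ be the functional that satisfies
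\[ [u,\sigma]_\nu\bigl(\Psi_\nu(z)\beta(z^t)y(z)\bigr)=u(\beta)\,\sigma(y) \]
and vanishes on $B_{\nu+1}$, on $B_{\nu+2}$ and on the fixed complement.

Let $j\in N_\nu$ and $s\in[1,t-1]$. By Lemma~\ref{lem:indep}, there is a $K$-linear functional $u_{j,s}$, depending only on the lowest $t^2X$ coefficients of its argument, such that for all $g'\in\Star(g_j)$,
\begin{equation}\label{eq:u}
u_{j,s}(\beta_{\nu,g'})=\begin{cases}\Psi_\nu(\alpha_j)\,\beta_{\nu,g'}(\alpha_j^t)&\text{if } g'\in\ell_s(g_j)\text{ and } g'\ne g_j,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
Let $\F_q=K(\theta)$ be an extension of degree $3t^3X$, and extend scalars to $\F_q$ in all of the above. Let $\tau_s(y)$ be the coefficient of $z^s$ in $y\in\F_q[z]_{<t}$. For $j\in N_\nu$ and $s\in[1,t-1]$, define
\begin{equation}\label{eq:columns}
\sigma_{j,s}=\ev_{\alpha_j}+\theta\tau_s,\qquad
\rho_{j,s}=\bigl[\ev_{v_{\nu,\ell_s(g_j)}},\,\sigma_{j,s}\bigr]_\nu,\qquad
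h_j=\ev_{\alpha_j}+\theta\sum_{s=1}^{t-1}[u_{j,s},\tau_s]_\nu .
\end{equation}
Let $H$ and $H^{(s)}$ be the $r\times n$ matrices whose $j$th columns list the values of $h_j$ and of $\rho_{j,s}$ on $1,z,\dots,z^{r-1}$.

\begin{lemma}\label{lem:mds}
$H$ is the parity-check matrix of an $(n,k)$ MDS code.
\end{lemma}
\begin{proof}
We have $H=H_0+\theta H_1$, where $H_0$ is a Vandermonde matrix and both $H_0$ and $H_1$ have entries in $K$. The columns of $H_1$ lie in the span of the functionals $[u,\tau_s]_\nu$ in which $u$ extracts one of the lowest $t^2X$ coefficients. So $H_1$ has rank at most $3(t-1)t^2X<3t^3X$. Each $r\times r$ minor of $H$ is therefore the value at $\theta$ of a polynomial over $K$ of degree less than $3t^3X$. Its constant term is a nonzero Vandermonde determinant. Since $\theta$ has degree $3t^3X$ over $K$, the minor is nonzero.
\end{proof}

Take this code as the base code, with generator matrix $F$. Since $H$ has rank $r$, for each $s\in[1,t-1]$ we can choose $P^{(s-1,t-1)}$ with $H(P^{(s-1,t-1)})^T=-H^{(s)}F^T$. Let $\cC$ be the resulting linebacking code. Its codewords satisfy $Hc_{\bullet,t-1}+\sum_{s=1}^{t-1}H^{(s)}c_{\bullet,s-1}=0$. So for every $\pi\in\F_q[z]_{<r}$, the dual $\cC^\perp$ contains the matrix $W(\pi)$ whose $j$th row is
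\[ \bigl(\rho_{j,1}(\pi),\ \dots,\ \rho_{j,t-1}(\pi),\ h_j(\pi)\bigr). \]

\subsection{High Rate: The Repair Scheme}
\begin{lemma}\label{lem:repair}
The code $\cC$ has bandwidth $k+\mu(t-1)$.
\end{lemma}
\begin{proof}
Fix $i\in N_\nu$, and let $R=\{W(G_iy): y\in\F_q[z]_{<t}\}$. Note that $G_iy\in B_\nu$. The number $\dim R|_j$ is the rank of the $t$ functionals
\[ \bar\rho_s(y)=\rho_{j,s}(G_iy)\quad(1\le s\le t-1),\qquad \bar h(y)=h_j(G_iy). \]
There are four cases.
\begin{enumerate}
\item \emph{$j\notin N_\nu$.} The brackets in \eqref{eq:columns} for node $j$ vanish on $B_\nu$. So every $\bar\rho_s$ is zero and $\bar h=G_i(\alpha_j)\ev_{\alpha_j}$. The rank is at most $1$, and it is $0$ at the $r-t$ nodes whose points are roots of $G_i$.
\item \emph{$j\in N_\nu$ and $g_i\notin\Star(g_j)$.} Every $\bar\rho_s$ is zero by \eqref{eq:incidence}, so the rank is at most $1$.
\item \emph{$j\in N_\nu$ and $g_i\in\Star(g_j)\setminus\{g_j\}$.} Then $g_i\in\ell_s(g_j)$ for exactly one $s\in[1,t-1]$. By \eqref{eq:incidence}, $\bar\rho_{s'}=0$ for $s'\ne s$, while $\bar\rho_s$ is a multiple of $\sigma_{j,s}$. By \eqref{eq:u},
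\[ \bar h=G_i(\alpha_j)\,\ev_{\alpha_j}+\theta\,G_i(\alpha_j)\,\tau_s=G_i(\alpha_j)\,\sigma_{j,s}. \]
The two contributions are aligned, and the rank is $1$.
\item \emph{$j\in N_\nu$ and $g_j=g_i$.} By \eqref{eq:u}, $\bar h=G_i(\alpha_j)\ev_{\alpha_j}$, and $G_i(\alpha_j)\ne0$. By \eqref{eq:incidence}, each $\bar\rho_s$ is a nonzero multiple of $\sigma_{j,s}$. Since $\theta\ne0$, the span contains $\ev_{\alpha_j},\tau_1,\dots,\tau_{t-1}$, and the rank is $t$.
\end{enumerate}
Case 4 with $j=i$ shows that $R$ is a repair space for node $i$. At most $\mu-1$ other nodes fall under that case. The bandwidth is therefore at most
\[ (n-1)-(r-t)+(\mu-1)(t-1)=k+\mu(t-1).\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $r<12t^2$, then $576t^5k/r^2\ge k$, so the claimed bandwidth is at least $kt$. A Reed--Solomon code with no piggybacks suffices.

If $r\ge12t^2$ and $r>3k/2$, then $r>k+r/3\ge k+2t$, and Lemma~\ref{lem:low} gives perfect bandwidth over any field of size at least $n$.

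Otherwise we apply Lemmas~\ref{lem:mds} and~\ref{lem:repair}. We can take $|K|=O_t(n)$, by using a power of a fixed prime power that is $1$ modulo $t$. Also $X\le\min\{\lceil Y/t\rceil,\lceil k/Y\rceil\}=O_t(1+\min\{r,k/r\})$. So $q=|K|^{3t^3X}$ obeys the stated bound. Once the field is given, every step of the construction is linear algebra of polynomial size.
\end{proof}

\begin{remark}[Smaller constants for $t=2$]
The constants above were chosen to cover all parameters at once. For $t=2$ and $X\ge8$, one can instead use two classes of $X^2$ nodes, each placed bijectively on an $X\times X$ grid. Let $\mathcal L$ consist of the $2X$ rows and columns, and let $\ell_1(g)$ be the row of $g$, so that Lemma~\ref{lem:peel} is immediate. Take $m=4X-2$, $r=2m$ and $Z_\nu=Q_{\nu+1}$, with indices modulo $2$. The sets $Q_\nu$ and $A_{\nu-1}$ fit in $N_\nu$ because $8X-2\le X^2$. The same proof gives bandwidth $k+1$ with $n=2X^2$ and $r=8X-4$. Examples are $(n,k)=(128,68)$ and $(5000,4604)$.
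\end{remark}

\section{Non-achievability}\label{sec:non}
\subsection{General MDS Array Codes}
We use the exterior algebra method of Lov\'asz~\cite{Lov}. A related dimension count gives the square-root bound on the redundancy of PIR codes~\cite{RV}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $b=d+\delta$ with $\delta$ a nonnegative integer. We must show that $n\le2r^2(\delta+1)$. This is clear if $\delta\ge k-1$, so assume otherwise. Fix a repair space $R_i$ of bandwidth at most $b$ for each node $i$. By Lemma~\ref{lem:heavy}, each has at most $\delta$ heavy helpers.

Order the nodes at random, and let $I$ be the set of nodes that precede all of their heavy helpers. Each node lies in $I$ with probability at least $1/(\delta+1)$, so we can fix an order with $|I|\ge n/(\delta+1)$. If $j$ precedes $i\in I$, then $\dim R_i|_j\le1$.

Taking row $j$ is a linear map $\cC^\perp\to\F_q^t$, and it induces a map $\Phi_j:\Lambda^2\cC^\perp\to\Lambda^2\F_q^t$. The map $\Phi_j$ is injective on $\Lambda^2R_j$, and it is zero on $\Lambda^2R_i$ for every later $i\in I$. It follows that the subspaces $\Lambda^2R_i$ with $i\in I$ are independent. Indeed, given a nontrivial relation among them, let $j$ be the first index with a nonzero term and apply $\Phi_j$. Therefore $|I|\binom t2\le\binom{rt}2$, and
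\[ \frac n{\delta+1}\le|I|\le\frac{r(rt-1)}{t-1}\le2r^2.\qedhere \]
\end{proof}

\subsection{Reed--Solomon Base Codes}
Here we multiply the rows of dual codewords by their evaluation points. Doing this a few times to a cheap repair space isolates the failed node, and we count how many dimensions this can create.

\begin{proof}[Proof of Theorem~\ref{thm:rs}]
The last claim is Lemma~\ref{lem:low}. For the lower bound, write $b=d+\delta$ with $\delta$ a nonnegative integer. We must show that $\delta+1\ge k/r$, so we may assume that $M:=\delta+2\le k$. Rescale the nodes so that $\cC_0^\perp$ consists of the evaluations of $\F_q[z]_{<r}$ at distinct points $\alpha_j$. Let $z$ act on $\F_q^{n\times t}$ by multiplying row $j$ by $\alpha_j$. For a subspace $U$, put $U^{[m]}=U+zU+\dots+z^{m-1}U$, with $U^{[0]}=0$.

Let $R$ be a repair space for node $i$ of bandwidth at most $b$. Let $\kappa_m$ be the dimension of the space of matrices in $R^{[m]}$ that are supported on row $i$. This space is the kernel of $z-\alpha_i$ on $R^{[m]}$. The sequence $\kappa_m$ is nondecreasing, and $\kappa_0=\kappa_1=0$. For $m\le k$, the last column of such a matrix is given by a polynomial of degree at most $r+m-2\le n-2$ with $n-1$ roots. So the last column is zero, and $\kappa_m\le t-1$.

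We have $R^{[m+1]}=R\oplus(z-\alpha_i)R^{[m]}$, where the sum is direct because an element of $R$ is determined by row $i$. Hence $\dim R^{[m+1]}-\dim R^{[m]}=t-\kappa_m$. Row $j$ of any matrix in $R^{[k+1]}$ lies in $R|_j$, so
\[ \sum_{m=0}^k(t-\kappa_m)=\dim R^{[k+1]}\le b+t,\qquad\text{that is,}\qquad\sum_{m=2}^k(t-1-\kappa_m)\le\delta. \]
The terms of the last sum are nonnegative and nonincreasing integers, so the term with $m=M$ is zero. Thus $R^{[M]}$ contains every matrix that is supported on row $i$ and has zero last column.

Let $V=\cC^\perp$. Since $i$ was arbitrary, $V^{[M]}$ contains every matrix with zero last column. Every word of $\cC_0^\perp$ is the last column of an element of $V$, as one sees by solving \eqref{eq:dual} from right to left. So the last columns of $V^{[M]}$ are the evaluations of $\F_q[z]_{<r+M-1}$, and
\[ \dim V^{[M]}=n(t-1)+r+M-1. \]
On the other hand, by \eqref{eq:dual}, $V$ contains the space $V_0$ of matrices that have column $0$ in $\cC_0^\perp$ and are zero elsewhere. We have $\dim V_0^{[M]}=r+M-1$, and a complement of $V_0$ in $V$ has dimension $r(t-1)$. Hence
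\[ \dim V^{[M]}\le r+M-1+Mr(t-1). \]
Comparing the two gives $n\le Mr$, which is $\delta+1\ge k/r$.
\end{proof}

\subsection{Systematic Helpers}
\begin{proof}[Proof of Theorem~\ref{thm:syst}]
We use \eqref{eq:perfect} with $s=t-2$ and drop the index $s$. Number the systematic nodes $0,\dots,k-1$, and change basis so that $\bm f_j=\bm e_j$ for $j<k$. Since $\sum_jx_j\bm f_j=0$, equation \eqref{eq:perfect} is unchanged if every $\bm p_j$ is replaced by $\bm p_j-\xi\bm f_j$ for one linear map $\xi$. So we may assume that $\bm p_j=0$ for $j<k$. For a parity node $u$, all entries $f_{j,u}$ of $\bm f_u$ are nonzero by the MDS property. Let $\bm g_u\in\F_q^k$ be the entrywise quotient of $\bm p_u$ by $\bm f_u$.

Fix $i<k$. For each of its $t$ parity helpers $u$, let $\bm x^{(u)}\in D$ have entry $1$ at $u$, entry $-f_{j,u}$ at each $j<k$, and zeros elsewhere. These vectors form a basis of $D$. Substituting $\bm x^{(u)}$ in \eqref{eq:perfect} and dividing entrywise by $\bm f_u$ gives
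\[ \bm g_u+\lambda_u\bm 1+\frac{\phi(\bm x^{(u)})}{f_{i,u}}\,\bm e_i=\sum_{j<k,\ j\ne i}\lambda_j\bm e_j. \]
The right side does not depend on $u$. Since $\phi$ is not a multiple of $\bm x\mapsto x_i$, there are two parity helpers $u,u'$ with different values of $\phi(\bm x^{(u)})/f_{i,u}$. Subtracting their equations shows that $\bm e_i\in\spn\{\bm1,\bm g_u-\bm g_{u'}\}$.

This holds for every $i<k$. The vector $\bm 1$ and the differences of the $r$ vectors $\bm g_u$ span at most $r$ dimensions, so $k\le r$.
\end{proof}

\subsection{Linebacking Codes}
Hulett and Wootters~\cite[Lemma 21]{HW} bounded the overlap of the helper sets of two nodes that help each other. We need a bound for every pair.

\begin{lemma}\label{lem:overlap}
In a linebacking code with $k\ge3$, let distinct nodes $i$ and $i'$ have repair spaces of bandwidth $d$, with helper sets $S$ and $S'$. Then $|S\cap S'|\le k+2$.
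\end{lemma}
\begin{proof}
Let $J=S\cap S'$. We may assume that $|J|\ge k+1$. Let $\mathcal E$ be the space of linear maps $\eta:\F_q^k\to\F_q^k$ such that $\eta\bm f_j\in\spn\{\bm f_j,\bm f_i,\bm f_{i'}\}$ for all $j\in J$. These three vectors are independent because $k\ge3$. Recording the coefficient of $\bm f_i$ for each $j$ thus defines a linear map $\Theta:\mathcal E\to\F_q^J$.

We claim that $\Theta$ is onto. Take any $\bm\psi\in\F_q^S$. By Lemma~\ref{lem:perfect}, there are scalars $\gamma_s$ and $\gamma$ with $\sum_{j\in S}\psi_jx_j=\sum_s\gamma_s\phi_s(\bm x)+\gamma x_i$ on $D$. Put $\bm p_j=\sum_s\gamma_s\bm p_j^{(s)}$ and $\lambda_j=\sum_s\gamma_s\lambda_{j,s}$. The corresponding combination of the equations \eqref{eq:perfect} is
\[ \sum_{j\in S}x_j(\bm p_j+\lambda_j\bm f_j+\psi_j\bm f_i)+x_i(\bm p_i-\gamma\bm f_i)=0\qquad\text{for all }\bm x\in D. \]
Now $D$ is the space of all linear relations among the $\bm f_j$ with $j\in S\cup\{i\}$. So there is a linear map $\xi$ with $\xi\bm f_j=\bm p_j+\lambda_j\bm f_j+\psi_j\bm f_i$ for all $j\in S$.

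Next use the same $\gamma_s$ for node $i'$, marking its data with primes. A word of $D'$ is determined by its entries on $S'$, so $\sum_s\gamma_s\phi'_s(\bm x)=\sum_{j\in S'}\psi'_jx_j$ for some $\bm\psi'$. The same argument gives a linear map $\xi'$ with $\xi'\bm f_j=\bm p_j+\lambda'_j\bm f_j+\psi'_j\bm f_{i'}$ for all $j\in S'$. Then $\xi-\xi'\in\mathcal E$ and $\Theta(\xi-\xi')=\bm\psi|_J$, which proves the claim. The kernel of $\Theta$ contains the identity and all maps into $\spn\{\bm f_{i'}\}$. Hence $\dim\mathcal E\ge|J|+k+1$.

For an upper bound, choose $J_0\subset J$ of size $k$ and $u\in J\setminus J_0$. Write $\bm f_u=\sum_{j\in J_0}a_j\bm f_j$, where every $a_j$ is nonzero by the MDS property. A map $\eta\in\mathcal E$ is determined by its $3k$ coefficients on $J_0$. If $\omega_j$ is the coefficient of $\bm f_j$ in $\eta\bm f_j$, then the condition at $u$ gives
\[ \sum_{j\in J_0}a_j\omega_j\bm f_j\in\spn\{\bm f_u,\bm f_i,\bm f_{i'}\}. \]
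So $(\omega_j)_{j\in J_0}$ lies in a space of dimension $3$, and $\dim\mathcal E\le2k+3$. The two bounds give $|J|\le k+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Fix a repair space of bandwidth $d$ for each node $i$, with helper set $S_i$. Let $d_j$ be the number of these sets that contain $j$. The average of the $d_j$ is $d$. By convexity and Lemma~\ref{lem:overlap},
\[ n\binom d2\le\sum_j\binom{d_j}2=\sum_{i<i'}|S_i\cap S_{i'}|\le\binom n2(k+2), \]
which is the stated inequality. If $t\ge k+6$, then $d-1\ge2(k+2)$, so the inequality fails for $n=2d$. For the same parameters, Lemma~\ref{lem:low} gives a perfect bandwidth piggybacking code whenever $q\ge n$.
\end{proof}

\section{Conclusion}\label{sec:concl}
When the number of substripes is fixed and each node may choose its helpers, the optimal linear repair bandwidth is $k+\Theta(1+k/r^2)$. Piggybacking loses at most a constant factor in the excess over $k$. A Reed--Solomon base code, in contrast, loses at least a factor of order $r$ once $k\ge r^2$. Several questions remain.
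\begin{enumerate}
\item How does the threshold for perfect bandwidth depend on $t$? We place the least number of parities between $\sqrt{k/2}$ and $\lceil24t^{5/2}\sqrt k\rceil$.
\item Can perfect bandwidth with $r=O_t(\sqrt k)$ be attained over fields of polynomial size? At that extreme, our fields have size $n^{O_t(\sqrt k)}$.
\item What is the shortest perfect bandwidth piggybacking code of rate above $1/2$? More generally, can a tailored base code beat Reed--Solomon codes at the lengths used in practice?
\end{enumerate}

\end{document}
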